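\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\Xs}{\mathcal{X}^{*}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Convergence of Straggler-Robust Distributed Optimization:\\ A Correction and Two Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parameter-server networks use coded and stale gradients to keep optimizing when some workers fail or fall behind. The SRDO algorithm of Atallah, Rahnavard and Enyioha combines both devices with a consensus step, and their main theorem asserts that all servers converge almost surely to one minimizer of a smooth convex objective. That theorem is false as stated, so it cannot be proved at full strength. Under its hypotheses, a single inequality shows that the servers converge to the origin on every sample path. The theorem therefore holds exactly when the origin is a minimizer, and this inequality proves it in all such cases. We then add one term to the consensus step and give a short, self-contained proof of the intended conclusion, with arbitrary bounded delays and without bounded gradients. This second result needs connected servers, equally weighted partitions and sufficiently rare decoding failures. Finally, we give examples showing that none of these three conditions can be dropped.
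\end{abstract}

\begin{IEEEkeywords}
distributed optimization, gradient coding, stragglers, almost sure convergence
\end{IEEEkeywords}

\section{Introduction}

Large convex programs are commonly solved by dividing the data among workers, which compute gradients, and letting servers combine the results. A slow or disconnected worker, called a \emph{straggler}, can then hold up the whole network. Tandon et al.\ \cite{tandon} introduced gradient codes, which let a server recover a full gradient from a subset of its workers. Atallah et al.\ \cite{srdo} combined these codes with stale gradients and averaging among servers in the \emph{Straggler-Robust Distributed Optimization} (SRDO) algorithm. Their Theorem~1 asserts almost sure convergence to a common minimizer however many workers straggle. Its proof passes through case-by-case error bounds, a squared-distance inequality and a long induction for delayed recursions.

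Closely related methods are well understood. Building on Nedi\'c and Ozdaglar \cite{nedic}, Ram et al.\ \cite{ram} proved almost sure convergence of consensus-based stochastic subgradient descent with bounded subgradients and no delays. Li et al.\ \cite{li} allow linearly growing subgradients and noisy random links, under more restrictive stepsizes. Zheng et al.\ \cite{zheng} recently gave bounds in expectation for one server using stale, biased gradients with bounded second moments. For inexact decoding, Bitar et al.\ \cite{bitar} treat random stragglers, while Glasgow and Wootters \cite{glasgow} also treat adversarial ones, for which they obtain convergence down to an error floor.

SRDO differs from the usual consensus methods in that its averaging weights sum to $1-\mu$ for a fixed $\mu>0$. We show that its limit is decided by where the missing weight $\mu$ is placed. If it is placed on a fixed point, the servers converge to that point whatever the objective is (Theorem~\ref{thm:anchor}). The algorithm in \cite{srdo} implicitly places it on the origin. This disproves the main theorem of \cite{srdo} in general, and proves it in a few lines whenever it is true. If each server instead places the weight on its own estimate, the intended conclusion holds under the three conditions named in the abstract (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).

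The ingredients are classical. Theorem~\ref{thm:anchor} is a maximum-norm contraction argument of the kind used for asynchronous iterations \cite{bt}. In Theorem~\ref{thm:main}, the comparison of each server with the network average follows \cite{nedic,ram}. Scaling the noise by the running maximum of the iterates is an idea of Tsitsiklis \cite{tsitsiklis}, and the last step is the cluster-point argument associated with Opial \cite{opial}. We join them by one summation by parts. The result is a single pathwise inequality that gives boundedness, optimality and convergence. The only probabilistic theorem used is that a martingale bounded in $L^2$ converges almost surely \cite[Ch.~12]{williams}. No result of \cite{srdo} is used.

\section{Problem Setup and Background}

Servers indexed by $V=\{1,\dots,n\}$ seek a point of
\begin{equation}\label{eq:problem}
\Xs=\operatorname*{arg\,min}_{\bx\in\R^N} f(\bx),\qquad f=\sum_{\iota=1}^{p}f^{(\iota)}.
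\end{equation}
Each partition $\iota$ is stored in finitely many replicas. A replica $r$ is a finite group of workers together with a splitting $f^{(\iota)}=\sum_\lambda f^r_\lambda$ into finitely many pieces. All norms are Euclidean.

\subsection{Gradient Coding Scheme}

Replica $r$ has fixed decoding and encoding matrices $\mathbf A^r$ and $\mathbf B^r$ whose product $\mathbf A^r\mathbf B^r$ has all entries equal to one \cite{tandon}. Worker $w$ computes gradients of $g^r_w=\sum_\lambda \mathbf B^r_{w\lambda}f^r_\lambda$. Consequently, every row $a$ of $\mathbf A^r$ satisfies
\begin{equation}\label{eq:code}
\sum_w a_w\,g^r_w=f^{(\iota)}.
\end{equation}
We need no other property of the code.

\section{Main Algorithm: SRDO and Its Consensus Step}

Server $i$ starts from an arbitrary, possibly random, vector $\bv_i(0)$. At iteration $k$ it reaches a replica $r$ of a partition $\iota_i(k)$. It holds fresh or stored gradients from a set $\Gamma$ of that replica's workers, selects a row $a$ of $\mathbf A^r$, and computes
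\begin{equation}\label{eq:step}
\bh_i(k)=\sum_{w\in\Gamma}a_w\nabla g^r_w(\bu_w),\qquad
\bx_i(k+1)=\bv_i(k)-\alpha_k\bh_i(k).
\end{equation}
Here $\bu_w$ is the point at which worker $w$ evaluated its gradient, and $r,\Gamma,a,\bu_w$ all depend on $i$ and $k$. If no partition is reached, we put $\iota_i(k)=0$ and $\bh_i(k)=\mathbf 0$, with the convention $f^{(0)}=0$. The consensus step of \cite{srdo} is
\begin{equation}\label{eq:original}
\bv_i(k+1)=\sum_{j\in V}W_{ij}(k+1)\,\bx_j(k+1).
\end{equation}
As in the analysis of \cite{srdo}, the iteration is run indefinitely.

\subsection{Computation of the Gradient under Different Scenarios}

We call a decoding \emph{complete} if $\Gamma$ contains the support of $a$, or if $\iota_i(k)=0$. This covers Scenario~1 of \cite{srdo}, where the code tolerates the stragglers. It also covers Scenario~3 when stored gradients fill the gaps, as the analysis there presumes. In Scenario~2 the missing workers are ignored and the decoding may be incomplete. Let $\chi_k=1$ if some server's decoding at iteration $k$ is incomplete, and $\chi_k=0$ otherwise.

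\subsection{The Updating Steps Used in the Analysis}

The weights in \eqref{eq:original} sum to $1-\mu$. We consider two ways of assigning the remainder:
\begin{align}
\bv_i(k+1)&=\sum_{j\in V}W_{ij}(k+1)\,\bx_j(k+1)+\mu\,\bz &&\text{(anchored at a fixed $\bz\in\R^N$)},\label{eq:anchored}\\
\bv_i(k+1)&=\sum_{j\in V}W_{ij}(k+1)\,\bx_j(k+1)+\mu\,\bx_i(k+1) &&\text{(corrected)}.\label{eq:corrected}
\end{align}
The original step \eqref{eq:original} is \eqref{eq:anchored} with $\bz=\mathbf 0$. The corrected step needs no additional communication.

\subsection{Assumptions on the Functions and the Network}

The first five assumptions are those of \cite{srdo}, with the same numbering. We omit clauses that we do not need.

\begin{assumption}\label{a:f}
Every $f^r_\lambda$, and hence every $f^{(\iota)}$, is convex and has a Lipschitz gradient on $\R^N$.
\end{assumption}

\begin{assumption}\label{a:W}
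There are constants $\mu,\nu\in(0,1)$ such that each $\mathbf W(k)$ is nonnegative, has all row and column sums equal to $1-\mu$, and has all positive entries at least $\nu$.
\end{assumption}

\begin{assumption}\label{a:delay}
There is a constant $H$ such that each $\bu_w$ in \eqref{eq:step} equals $\bv_q(\ell)$ for some $q\in V$ and some $\ell\in I_k:=\{\max(0,k-H),\dots,k\}$.
\end{assumption}

\begin{assumption}\label{a:gamma}
Each pull reaches partition $\iota\in\{0,\dots,p\}$ with probability $\gamma_\iota$. Formally, $\mathbb P(\iota_i(k)=\iota\mid\mathcal F_k)=\gamma_\iota$, where $(\mathcal F_k)$ is a filtration for which every $\bv_i(k)$ is $\mathcal F_k$-measurable and every $\iota_i(k)$ is $\mathcal F_{k+1}$-measurable.
\end{assumption}

\begin{assumption}\label{a:alpha}
The stepsizes are positive numbers with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.
\end{assumption}

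The statement under examination is the following.

\begin{claim}[{\cite[Theorem~1]{srdo}}]
Under Assumptions \ref{a:f}--\ref{a:alpha}, if $\Xs\neq\emptyset$, then in any scenario the iterates $\bx_i(k)$ and $\bv_i(k)$, $i\in V$, of \eqref{eq:step} and \eqref{eq:original} almost surely have a common limit in $\Xs$.
\end{claim}

In \cite{srdo} the weights are also asked, informally, to permit consensus. For the corrected step we use the standard form of this requirement \cite{ram}.

\begin{assumption}\label{a:conn}
There is a constant $Q$ such that the edges $j\to i$ with $W_{ij}(k)>0$, collected over any $Q$ consecutive iterations, form a strongly connected graph on $V$.
\end{assumption}

No independence between servers is assumed. The delays, replicas and weights may be chosen adversarially, even after the partitions $\iota_i(k)$ have been drawn.

\section{Convergence Analysis}

\subsection{Evaluation of the Decoded Gradient}

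Throughout, $C$ denotes a deterministic constant, independent of the iteration, that may change from line to line. Define the nondecreasing, $\mathcal F_k$-measurable quantity
\[
R_k=\max\Big\{1,\ \max_{q\in V,\ \ell\le k}\|\bv_q(\ell)\|\Big\}.
\]
Only finitely many functions and coefficients occur in \eqref{eq:step}, and a Lipschitz gradient grows at most linearly. Hence, in every scenario and for all $\|\by\|\le R_k$,
\begin{equation}\label{eq:growth}
\|\bh_i(k)\|\le CR_k,\qquad \|\nabla f^{(\iota)}(\by)\|\le CR_k.
\end{equation}
For the same $\by$ we have
\begin{equation}\label{eq:error}
\|\bh_i(k)-\nabla f^{(\iota_i(k))}(\by)\|\le C\max_{q\in V,\ \ell\in I_k}\|\bv_q(\ell)-\by\|+C\chi_kR_k.
\end{equation}
Indeed, for a complete decoding, \eqref{eq:code} shows that the difference on the left is $\sum_{w\in\Gamma} a_w(\nabla g^r_w(\bu_w)-\nabla g^r_w(\by))$, or zero if no partition is reached. For an incomplete decoding, \eqref{eq:growth} applies.

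\subsection{Convergence Results for the Original SRDO in Any Scenario}

\begin{theorem}\label{thm:anchor}
Let Assumptions \ref{a:f}--\ref{a:delay} hold and let $0<\alpha_k\to0$. Then on every sample path all iterates $\bx_i(k)$ and $\bv_i(k)$ of \eqref{eq:step} and \eqref{eq:anchored} converge to $\bz$.
\end{theorem}

\begin{proof}
Put $d_k=\max_i\|\bv_i(k)-\bz\|$ and $D_k=\max\{1,d_0,\dots,d_k\}$. Since $R_k\le(1+\|\bz\|)D_k$, \eqref{eq:growth} gives $\|\bh_j(k)\|\le KD_k$ for a constant $K$. The rows of $\mathbf W(k+1)$ sum to $1-\mu$, so
\[
\bv_i(k+1)-\bz=\sum_jW_{ij}(k+1)\big(\bv_j(k)-\bz-\alpha_k\bh_j(k)\big),
\]
and therefore
\begin{equation}\label{eq:contract}
d_{k+1}\le(1-\mu)(d_k+K\alpha_kD_k).
\end{equation}
Once $K\alpha_k\le\mu$, the right side is at most $(1-\mu^2)D_k$. Thus $D_k$ is eventually constant. Now \eqref{eq:contract} gives $\limsup d_k\le(1-\mu)\limsup d_k<\infty$, so $d_k\to0$. Finally, $\|\bx_i(k+1)-\bv_i(k)\|\le K\alpha_kD_k\to0$.
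\end{proof}

\begin{corollary}\label{cor:iff}
Under the hypotheses of the Claim, its conclusion holds if and only if $\mathbf 0\in\Xs$. Otherwise it fails on every sample path.
\end{corollary}

\begin{proof}
Take $\bz=\mathbf 0$ in Theorem~\ref{thm:anchor}.
\end{proof}

\begin{remark}\label{rem:gap}
The argument of \cite{srdo} breaks at the first line of the proof of its Lemma~1, where Jensen's inequality is invoked to obtain, for $\bx^*\in\Xs$,
\[
\|\bv_i(k+1)-\bx^*\|^2\le\sum_jW_{ij}(k+1)\|\bx_j(k+1)-\bx^*\|^2 .
\]
If every $\bx_j(k+1)$ equals $\bx^*$, this reads $\mu^2\|\bx^*\|^2\le0$. The inequality is valid for the step \eqref{eq:anchored} with $\bz=\bx^*$. For that recursion, Theorem~\ref{thm:anchor} gives the full conclusion of the Claim in every scenario, but running it requires knowing a solution. The earlier version \cite{srdo0} asks instead for row sums equal to $1$ and column sums at most $1-\mu$. Summing all entries shows that no square matrix meets both requirements.
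\end{remark}

\subsection{Convergence Results for the Corrected SRDO}

In this subsection the iterates follow \eqref{eq:step} and \eqref{eq:corrected}. We require incomplete decodings to be rare, in the sense that
\begin{equation}\label{eq:rare}
\sum_k\alpha_k\chi_k<\infty\quad\text{almost surely}.
\end{equation}
This is automatic when all decodings are complete, and it allows Scenario~2 to occur infinitely often. Define
\[
F=\sum_{\iota=1}^p\gamma_\iota f^{(\iota)},\qquad
\by_k=\frac1n\sum_i\bv_i(k),\qquad
\bar\bh_k=\frac1n\sum_i\bh_i(k),\qquad
\bdelta_k=\bar\bh_k-\nabla F(\by_k).
\]
Clearly $\|\by_k\|\le R_k$. Since $\mathbf W(k)+\mu\mathbf I$ is doubly stochastic,
\begin{equation}\label{eq:mean}
\by_{k+1}=\by_k-\alpha_k\bar\bh_k.
\end{equation}
The next two lemmas measure the errors relative to $R_k$, so neither requires the iterates to be bounded.

\begin{lemma}\label{lem:consensus}
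Let Assumptions \ref{a:f}--\ref{a:conn} hold. There is a deterministic sequence $\varepsilon_k\ge0$ with $\sum_k\varepsilon_k^2<\infty$ such that $\|\bv_q(\ell)-\by_k\|\le\varepsilon_kR_k$ for all $k$, all $q\in V$ and all $\ell\in I_k$.
\end{lemma}

\begin{proof}
The proof is in Appendix~\ref{app:consensus}.
\end{proof}

\begin{lemma}\label{lem:series}
Let Assumptions \ref{a:f}--\ref{a:conn} and \eqref{eq:rare} hold. Almost surely, the series $\sum_kt_k(\bz)$ converges for all $\bz\in\R^N$ simultaneously, where
\[
t_k(\bz)=\frac{\alpha_k^2\|\bar\bh_k\|^2-2\alpha_k\langle\bdelta_k,\by_k-\bz\rangle}{R_k^2}.
\]
\end{lemma}

\begin{proof}
The proof is in Appendix~\ref{app:series}.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:f}--\ref{a:conn} and \eqref{eq:rare} hold, and suppose that $F$ attains its minimum $F^*$. Then almost surely all iterates $\bx_i(k)$ and $\bv_i(k)$ of \eqref{eq:step} and \eqref{eq:corrected} converge to one random minimizer of $F$.
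\end{theorem}

\begin{proof}
Fix a sample path on which the conclusion of Lemma~\ref{lem:series} holds. Let $\bz$ be any minimizer of $F$ and write $t_k=t_k(\bz)$. By \eqref{eq:mean} and the convexity inequality $\langle\nabla F(\by_k),\by_k-\bz\rangle\ge F(\by_k)-F^*$,
\begin{equation}\label{eq:onestep}
\|\by_{k+1}-\bz\|^2+2\alpha_k(F(\by_k)-F^*)\le\|\by_k-\bz\|^2+R_k^2t_k .
\end{equation}
Put $\tau_m(\bz)=\sup_{m\le j<\ell}\big|\sum_{k=j}^{\ell-1}t_k\big|$, which tends to zero by Lemma~\ref{lem:series}. Since $R_k$ is nondecreasing, summation by parts gives, for $\ell>m$,
\[
\sum_{k=m}^{\ell-1}R_k^2t_k
=R_m^2\sum_{k=m}^{\ell-1}t_k+\sum_{j=m+1}^{\ell-1}(R_j^2-R_{j-1}^2)\sum_{k=j}^{\ell-1}t_k
\le\tau_m(\bz)R_\ell^2 .
\]
Summing \eqref{eq:onestep}, we obtain for every minimizer $\bz$ and all $\ell>m$
\begin{equation}\label{eq:key}
\|\by_\ell-\bz\|^2+2\sum_{k=m}^{\ell-1}\alpha_k(F(\by_k)-F^*)\le\|\by_m-\bz\|^2+\tau_m(\bz)R_\ell^2 .
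\end{equation}
We apply this inequality three times.

\emph{Boundedness.} Choose $m$ such that $\tau_m(\bz)\le1/16$ and $\varepsilon_\ell\le1/4$ for all $\ell>m$. Put $b=\|\bz\|+\|\by_m-\bz\|$. For $\ell>m$, \eqref{eq:key} gives $\|\by_\ell\|\le b+R_\ell/4$, and then Lemma~\ref{lem:consensus} gives $\|\bv_i(\ell)\|\le b+R_\ell/2$. By monotonicity, $R_\ell\le\max\{R_m,\,b+R_\ell/2\}$. Hence $R_\infty:=\sup_\ell R_\ell\le\max\{R_m,2b\}<\infty$.

\emph{Optimality.} Letting $\ell\to\infty$ in \eqref{eq:key} now yields
\begin{equation}\label{eq:gap}
\sum_k\alpha_k(F(\by_k)-F^*)<\infty .
\end{equation}
Since $\sum_k\alpha_k=\infty$, we have $\liminf F(\by_k)=F^*$. The sequence $\by_k$ is bounded and $F$ is continuous, so a subsequence $\by_{m_j}$ converges to a minimizer $\bz_\infty$.

\emph{Convergence.} Taking $\bz=\bz_\infty$ and $m=m_j$ in \eqref{eq:key} gives
\[
\sup_{\ell>m_j}\|\by_\ell-\bz_\infty\|^2\le\|\by_{m_j}-\bz_\infty\|^2+\tau_{m_j}(\bz_\infty)R_\infty^2\longrightarrow0\qquad(j\to\infty).
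\]
Thus $\by_k\to\bz_\infty$. All iterates have this limit, because $\|\bv_i(k)-\by_k\|\le\varepsilon_kR_\infty$ and $\|\bx_i(k+1)-\bv_i(k)\|\le C\alpha_kR_\infty$.
\end{proof}

\begin{corollary}\label{cor:main}
Let Assumptions \ref{a:f}--\ref{a:conn} and \eqref{eq:rare} hold, with $\Xs\ne\emptyset$ and $\gamma_1,\dots,\gamma_p>0$. The iterates of the corrected algorithm converge almost surely to one random point of $\Xs$ in each of the following cases:
\begin{itemize}
\item[(a)] $\gamma_1=\dots=\gamma_p$;
\item[(b)] the functions $f^{(1)},\dots,f^{(p)}$ have a common minimizer;
\item[(c)] each gradient decoded from partition $\iota$ is divided by $\gamma_\iota$ before it is used.
\end{itemize}
\end{corollary}

\begin{proof}
In case (a), $F=\gamma_1f$. In case (b), both $\arg\min F$ and $\Xs$ equal $\bigcap_\iota\arg\min f^{(\iota)}$. In case (c), the algorithm is being run on the functions $f^{(\iota)}/\gamma_\iota$, for which $F=f$. Theorem~\ref{thm:main} applies in each case.
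\end{proof}

\begin{remark}
Scenario~2 may occur at every iteration if the decoding is unbiased, as in \cite{bitar,glasgow}. Let $\varphi_{i,k}=\sum_{w\in\Gamma}a_wg^r_w$ be the function actually decoded, taken to be zero if no partition is reached. It has finitely many possible values. Suppose it is $\mathcal F_{k+1}$-measurable and that $\mathbb E[\varphi_{i,k}\mid\mathcal F_k]=cf$ for a constant $c>0$. Replacing $f^{(\iota_i(k))}$ by $\varphi_{i,k}$ removes the term with $\chi_k$ from \eqref{eq:error}. With this replacement and $F=cf$, the proofs of Lemma~\ref{lem:series} and Theorem~\ref{thm:main} apply unchanged, and \eqref{eq:rare} is not needed.
\end{remark}

\section{Convergence Rate}

In Theorem~\ref{thm:anchor}, suppose also that $\alpha_k/\alpha_{k+1}\to1$, as holds for the polynomial stepsizes of \cite{srdo}. With $D_\infty=\sup_kD_k$, \eqref{eq:contract} gives, for all large $k$,
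\[
\frac{d_{k+1}}{\alpha_{k+1}}\le\Big(1-\frac\mu2\Big)\Big(\frac{d_k}{\alpha_k}+KD_\infty\Big).
\]
Hence $d_k=O(\alpha_k)$. Example~\ref{ex:false} below attains this rate.

In Theorem~\ref{thm:main}, let $\sigma_k=\sum_{s\le k}\alpha_s$ and $\hat\by_k=\sigma_k^{-1}\sum_{s\le k}\alpha_s\by_s$. Convexity and \eqref{eq:gap} give $F(\hat\by_k)-F^*=O(1/\sigma_k)$ almost surely. In both estimates the implied constant may depend on the sample path.

\section{Numerical Examples}

The following examples are solved exactly. In each, $N=1$, $\gamma_0=0$, and every partition has one replica of two workers, with $\mathbf B=\mathbf I$ and $\mathbf A=(1\ \ 1)$. Unless stated otherwise, $n=p=1$, $\alpha_k=1/(k+1)$, each worker holds half of its partition's function, and there are no stragglers or delays.

\begin{example}[The Claim fails]\label{ex:false}
Let $f(x)=\frac12(x-1)^2$ and $\mu=\frac12$, and start the original algorithm at the minimizer $v(0)=1$. The recursion is $(k+1)v(k+1)=\frac12(kv(k)+1)$, so
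\[
v(k)=\frac{1-2^{-k}}{k}\quad(k\ge1),
\]
which tends to $0\notin\Xs$. All functions here are strongly convex with the same minimizer. The example therefore also contradicts Propositions 1--3 of \cite{srdo}.
\end{example}

\subsection{Discussion of the Additional Conditions}

Examples \ref{ex:conn}--\ref{ex:rare} use the corrected step. Each violates just one of the three added conditions.

\begin{example}[Connectivity]\label{ex:conn}
Let $n=2$, $\mathbf W(k)=(1-\mu)\mathbf I$, $f(x)=\frac12x^2$, $v_1(0)=0$ and $v_2(0)=1$. Let the workers always evaluate at $v_1(k)$. Every gradient vanishes, so the second server remains at $1\notin\Xs$.
\end{example}

\begin{example}[Equal weights]\label{ex:weights}
Let $p=2$, $f^{(1)}(x)=\frac12(x-1)^2$, $f^{(2)}(x)=\frac12(x+1)^2$ and $(\gamma_1,\gamma_2)=(\frac34,\frac14)$. By Theorem~\ref{thm:main} the iterates converge almost surely to $\frac12$, whereas $\Xs=\{0\}$.
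\end{example}

\begin{example}[Condition \eqref{eq:rare} is sharp]\label{ex:rare}
Take any stepsizes satisfying Assumption~\ref{a:alpha} and any set $S$ of iterations with $\sum_{k\in S}\alpha_k=\infty$. Remove from $S$ the finitely many $k$ with $\alpha_k>\frac12$. Give the two workers the functions $\pm x+\frac12\max(|x|-1,0)^2$, so that $\Xs=[-1,1]$, and start at $0$.

On $[-1,1]$, a complete decoding leaves the iterate fixed. Losing one worker moves it by $+\alpha_k$ or $-\alpha_k$, according to which worker is lost. At the iterations in $S$, move it right until it exceeds $\frac12$, then left until it is below $-\frac12$, and repeat. The iterate stays in $[-1,1]$, and each phase ends because the sum over $S$ diverges. Thus stragglers confined to $S$ can prevent convergence.
\end{example}

\begin{example}[No algorithm handles unrestricted Scenario~2]
Give the workers the functions $\frac12x^2$ and $\frac12(x-c)^2$, and let the second worker never respond. Then $\Xs=\{c/2\}$, but nothing the server receives depends on $c$. No choice of weights, stepsizes or decoding rule can give almost sure convergence to $\Xs$ for both $c=1$ and $c=-1$.
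\end{example}

\section{Conclusion}

We have determined the limit of SRDO under its original assumptions. The limit is the origin, so the main theorem of \cite{srdo} is true precisely when the origin solves \eqref{eq:problem}, and in that case it follows from \eqref{eq:contract}. Returning the missing weight to each server's own estimate gives an algorithm that does minimize the objective, provided the servers are connected, the partitions are equally weighted and \eqref{eq:rare} holds. Its boundedness and convergence both follow from \eqref{eq:key}. Some restriction on the stragglers is unavoidable for any algorithm.

\appendices

\section{Proof of Lemma~\ref{lem:consensus}}\label{app:consensus}

Put $\mathbf P(k)=\mathbf W(k)+\mu\mathbf I$ and $\Phi(k,s)=\mathbf P(k)\cdots\mathbf P(s+1)$, with $\Phi(s,s)=\mathbf I$. Let $\eta=\min(\mu,\nu)$ and $T=nQ$. For fixed $j$ and $s$, the set $\{i:\Phi(k,s)_{ij}>0\}$ contains $j$. It never shrinks as $k$ grows, because the diagonals are positive. By Assumption~\ref{a:conn}, it gains an element every $Q$ iterations until it equals $V$. Thus all entries of $\Phi(s+T,s)$ are positive, and hence at least $\eta^T$.

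For a tuple $\bu=(\bu_1,\dots,\bu_n)$, let $\diam\bu=\max_{i,j}\|\bu_i-\bu_j\|$. This is a seminorm that stochastic matrices do not increase. Subtracting $\eta^T$ from each entry in the first column of $\Phi(s+T,s)$ does not change the diameter of any image, and it leaves $1-\eta^T$ times a stochastic matrix. Therefore
\[
\diam\big(\Phi(k,s)\bu\big)\le C\beta^{k-s}\diam\bu,\qquad \beta=(1-\eta^T)^{1/T}<1.
\]
In tuple notation, \eqref{eq:step} and \eqref{eq:corrected} give $\bv(k)=\Phi(k,0)\bv(0)-\sum_{s<k}\alpha_s\Phi(k,s)\bh(s)$. By \eqref{eq:growth},
\[
\diam\bv(k)\le Ce_kR_k,\qquad e_k=\beta^k+\sum_{s<k}\beta^{k-s}\alpha_s .
\]
The sequence $e_k$ is square summable, since the convolution of a summable sequence with a square-summable one is square summable. For $\ell\in I_k$, \eqref{eq:mean} and \eqref{eq:growth} now give
\[
\|\bv_q(\ell)-\by_k\|\le\diam\bv(\ell)+\|\by_\ell-\by_k\|\le CR_k\sum_{s\in I_k}(e_s+\alpha_s).
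\]
Take $\varepsilon_k=C\sum_{s\in I_k}(e_s+\alpha_s)$. This is a sum of $H+1$ shifts of a square-summable sequence, so it is square summable. \hfill$\square$

\section{Proof of Lemma~\ref{lem:series}}\label{app:series}

Define the sampling error at the average,
\[
\bxi_k=\frac1n\sum_i\nabla f^{(\iota_i(k))}(\by_k)-\nabla F(\by_k).
\]
It is $\mathcal F_{k+1}$-measurable. Assumption~\ref{a:gamma} and \eqref{eq:growth} show that $\bxi_k/R_k$ is bounded by $C$ and has zero conditional mean given $\mathcal F_k$. The factors $1/R_k$ and $\by_k/R_k$ are $\mathcal F_k$-measurable and have norm at most one. Hence the partial sums of
\[
\sum_k\frac{\alpha_k\bxi_k}{R_k^2}\qquad\text{and}\qquad\sum_k\frac{\alpha_k\langle\bxi_k,\by_k\rangle}{R_k^2}
\]
are martingales with increments bounded by $C\alpha_k$. Since $\sum_k\alpha_k^2<\infty$, they are bounded in $L^2$ and converge almost surely.

Work on the event where both series converge and the sum in \eqref{eq:rare} is finite. This event has probability one and does not depend on $\bz$. By linearity, $\sum_k\alpha_k\langle\bxi_k,\by_k-\bz\rangle/R_k^2$ converges there for every $\bz$. By \eqref{eq:error} and Lemma~\ref{lem:consensus}, $\|\bdelta_k-\bxi_k\|\le C(\varepsilon_k+\chi_k)R_k$. Together with \eqref{eq:growth} and $\|\by_k-\bz\|\le(1+\|\bz\|)R_k$, this gives
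\[
\Big|t_k(\bz)+\frac{2\alpha_k\langle\bxi_k,\by_k-\bz\rangle}{R_k^2}\Big|\le C\alpha_k^2+C(1+\|\bz\|)\,\alpha_k(\varepsilon_k+\chi_k).
\]
The right side is summable by the Cauchy--Schwarz inequality and \eqref{eq:rare}. Hence $\sum_kt_k(\bz)$ converges. \hfill$\square$

\end{document}
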